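# Communicating the sum of sources over a planar network

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a sum-network, each terminal of a directed acyclic network with unit-capacity links wants the sum of all the sources. Call the network connected if every source has a path to every terminal. In general, connectivity does not guarantee any fixed positive rate. We ask whether this failure requires links that cross, and show that it does. There is an absolute constant $c>0$ such that every connected planar sum-network achieves rate $c$ over every field, using only additions. If moreover all $m$ sources lie on one face, a scalar linear code achieves rate one over every field with at least $m$ elements. Our $c$ is very small, and we show that no constant above $1/2$ is possible. We also construct connected sum-networks of treewidth at most five whose capacities tend to zero over every finite field, even under nonlinear coding.

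## I. INTRODUCTION

Ahlswede et al. [1] proved that, with coding at the intermediate nodes, the multicast capacity of a network is determined by the min-cuts of the individual terminals. Ramamoorthy [2] began the corresponding study for terminals that all want the sum of several sources. He proved that with at most two sources or at most two terminals, a path from each source to each terminal is enough for rate one.

This fails for larger networks. Rai, Dey and Karandikar [3] constructed connected networks $\mathcal S_m$ that are linearly solvable exactly when the characteristic divides $m-2$, and enlarged them by an operation called criss-crossing. The unsolvable network $\mathcal S_3$ was also found by Ramamoorthy and Langberg [4]. Rai and Dey [5] showed that sum-networks can simulate all multiple-unicast networks, and Shenvi and Dey [6] characterized solvability for three sources and three terminals. With $m\ge2$ sources and $n\ge2$ terminals, connectivity guarantees the rate $2/\min(m,n)$ [7]. Some decay is unavoidable: Tripathy and Ramamoorthy [8] gave networks of arbitrarily small capacity in which all source-terminal min-cuts are large.

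As an undirected graph, $\mathcal S_3$ is a subdivision of $K_4$, so it is planar. Its capacity is $2/3$ [7]. The next network, $\mathcal S_4$, is the incidence graph of the Fano plane and is not planar, and criss-crossing adds whole complete bipartite graphs. This raises the question of how badly connectivity can fail when links may not cross. Planarity has been studied for multicast [9] and for undirected multiple unicast [10], but we know of no such study for sums.

We prove the following for connected directed acyclic sum-networks.

- Planarity guarantees a positive rate that does not depend on the network or the field (Theorem 1).
- Planarity with all sources on one face guarantees rate one, by a scalar code if the field has at least $m$ elements (Theorem 9). The hypothesis is modelled on the Okamura–Seymour theorem for flows [11].
- The rate guaranteed by planarity alone is at most $1/2$, so $\mathcal S_3$ is not the worst planar example (Theorem 11).
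- Treewidth at most five guarantees no fixed positive rate (Theorem 12). So Theorem 1 does not extend to all classes of graphs with an excluded minor.

Section II fixes the model and notation. Section III contains the theorems and their proofs, and Section IV lists the questions that remain.

## II. SYSTEM MODEL

A *sum-network* $\mathcal N$ is a finite directed acyclic graph $G$ with a set $S$ of $m$ sources and a set $T$ of $n$ terminals. Sources have no incoming edges and terminals have no outgoing edges. In a $(k,N)$ code over a field $\mathbb F$, source $s$ generates $X_s\in\mathbb F^k$, and each edge carries an element of $\mathbb F^N$ computed at its tail. Every terminal must recover $\sum_s X_s$ for all values of the messages. The rate is $k/N$, and the code is *scalar* if $k=N=1$. The *capacity* over a finite field is the supremum of the rates of all codes, linear or not. As in [3], $\mathcal P(\mathcal N)$ is the set of characteristics of the finite fields over which there is a linear code of rate one.

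Paths are directed and may consist of one vertex. Curves and walks ignore directions. Write $u\le v$ if $u$ reaches $v$, and put

$$R(v)=\{w:v\le w\},\qquad Q(v)=\{w:w\le v\},\qquad [u,v]=R(u)\cap Q(v),$$

$$S(v)=S\cap Q(v),\qquad T(v)=T\cap R(v).$$

The sum-network is *connected* if $s\le t$ for all $s\in S$ and $t\in T$. A set of vertices *serves* the pair $(u,v)$ if it meets $[u,v]$. It serves a *rectangle* $A\times B$ if it serves every pair in it.

In an *additive code of load $L$*, each source generates one symbol and each edge carries at most $L$ symbols. Each of these is a sum of some symbols available at the tail. Each terminal adds some of its symbols, and the resulting formal sum must contain every $X_s$ exactly once. Such a code has rate $1/L$ over every field.

For any vertex sets $A,B$, let $L(A,B)$ be the least load when the symbols are generated at $A$ and their sum is wanted at $B$. We call it the load of $A\times B$. The following rules are used throughout.

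- **(A1)** Load does not increase on passing to a subrectangle, and is subadditive under partitions of $A$ or of $B$. Hence a rectangle covered by $j$ rectangles of load at most $\ell$ has load at most $4^j\ell$: partition each side according to membership in the $j$ rectangles.
- **(A2)** Load is unchanged when all edges are reversed and $A,B$ are exchanged. Indeed, an additive code is a circuit with exactly one path from each input to each output, and this circuit can be reversed.
- **(A3)** If every vertex of $A$ reaches some vertex of $A'$, then $L(A,B)\le L(A',B)+1$, by adding along a forest directed towards $A'$. With (A2), a rectangle served by a single vertex has load at most two.

Planar graphs are drawn on the sphere, and $O(1)$ denotes an absolute constant. We use two standard topological facts.

- **(T1)** Two curves in a closed disc meet if their four ends alternate on the boundary.
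- **(T2)** In any drawing of $K_{3,3}$ or $K_5$ by continuous curves, two edges with no common end meet. This follows from the Hanani–Tutte theorem [12].

## III. RESULTS

Our main result is the following.

*Theorem 1:* There is an absolute constant $C$ such that every connected planar sum-network has an additive code of load at most $C$. In particular, it achieves rate $1/C$ over every field.

We first normalize the network. We then bound the load of rectangles served by two paths, of rectangles separated by four paths, and of rectangles lying along an interval. Finally we cover $S\times T$ by $O(1)$ rectangles of the last kind.

### A. Reduced networks

A connected sum-network is *reduced* if every vertex lies on a source-terminal path and:

- **(R1)** only sources reach all terminals, and only terminals are reached from all sources;
- **(R2)** sources have out-degree two, terminals have in-degree two, and their neighbours have in-degree and out-degree one.

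*Lemma 2:* Let $\mathcal N$ be a connected planar sum-network with no additive code of load one. There is a reduced planar sum-network $\mathcal N'$ with at most $m$ sources such that an additive code of load $L$, or a scalar linear code, for $\mathcal N'$ gives one for $\mathcal N$. If the sources of $\mathcal N$ lie on one face, so do those of $\mathcal N'$.

**Proof:** Above each source, choose a maximal vertex among those reaching all of $T$. Let $S'$ be the set of these vertices. Below each terminal, choose a minimal vertex among those reached from all of $S'$, and let $T'$ be the set of these. Keep only the paths from $S'$ to $T'$. Since $S'$ and $T'$ are antichains, a forest from $S$ to $S'$ and a forest from $T'$ to $T$ share no edge with each other or with the kept graph. So codes extend to $\mathcal N$ at no cost.

If $S'$ meets $T'$, both consist of one vertex, and the forests give load one. Otherwise the kept graph satisfies (R1), by maximality and minimality, and hence $|S'|,|T'|\ge2$.

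Replace each source by a binary out-tree that ends in its old outgoing edges, in their cyclic order. Move the source to a maximal node of this tree that still reaches all terminals, and delete everything that is no longer on a source-terminal path. Do the reverse at the terminals. This preserves (R1), which also ensures that no source or terminal loses one of its two edges. Subdividing all edges now gives (R2). The trees can be simulated inside the original vertices.

If the sources lie on one face, root each tree on that face. Each new source is then joined to that face by a deleted path, which proves the last statement. □

### B. Rectangles served by two paths

Number the vertices of a path $P$ in order. As in Thorup's reachability oracle [13], let $a(u)$ be the first position on $P$ that $u$ reaches, and $b(v)$ the last position that reaches $v$. If there is none, put $a(u)=+\infty$ or $b(v)=-\infty$. Then $P$ serves $(u,v)$ exactly when $a(u)\le b(v)$.

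The *leg* of $u$ is a fixed path from $u$ to position $a(u)$, and the leg of $v$ is a fixed path from position $b(v)$ to $v$. A leg meets $P$ only at its end. Also:

- **(N)** No vertex on the leg of $u$ is reached from a vertex with larger $a$. No vertex on the leg of $v$ reaches a vertex with smaller $b$.

For a second path $P'$ we write $a',b'$. Call $A$ *monotone* if no two members satisfy both $a(u)<a(w)$ and $a'(u)<a'(w)$. Define monotonicity of $B$ in the same way with $b,b'$.

*Lemma 3:* If $P\cup P'$ serves $A\times B$, and $A$ and $B$ are monotone, then $L(A,B)\le18$.

**Proof:** Order $A$ so that $a$ is nondecreasing and $a'$ is nonincreasing. Order $B=\{v_1,v_2,\dots\}$ in the same way by $b,b'$. Call a nondecreasing map $\kappa:A\to\{1,\dots,|B|+1\}$ *admissible* if $(u,v_j)$ is served by $P$ for $j\ge\kappa(u)$, and by $P'$ for $j<\kappa(u)$. One such map sends $u$ to the first $j$ with $b(v_j)\ge a(u)$, or to $|B|+1$ if there is none. Choose an admissible $\kappa$ with the fewest distinct values.

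A vertex $p\in P$ is reached from an initial segment $A_p$ of $A$, and reaches the $v_j$ with $j\ge k_p$, for some $k_p$. Replacing $\kappa$ by $\min(\kappa,k_p)$ on $A_p$ preserves admissibility. If $\kappa$ took three values greater than $k_p$ on $A_p$, this would remove at least two values and add at most one. So $\max(\kappa,k_p)$ has at most three level sets on $A_p$.

Let $p$ compute the sum over each level set. Since $k_p$ is nondecreasing along $P$, each level set at $p$ consists of whole level sets of the preceding vertex and of vertices whose first position is $p$. The latter send their symbols to $p$ through an in-tree on the vertices with that first position. These trees are disjoint for different $p$, and carry at most three sums per edge.

Similarly, $p$ sends its sums through an out-tree to the $v_j$ whose last position is $p$. For such $v_j$, the set $\{u:\kappa(u)\le j\}$ is a union of level sets at $p$. So each $v_j$ obtains the sum over this set, with total load at most nine. Symmetrically, $P'$ delivers the sum over $\{u:\kappa(u)>j\}$. □

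In the plane, monotonicity is not needed. Theorem 12 will show that this step fails without planarity.

*Lemma 4:* If $G$ is planar and $P\cup P'$ serves $A\times B$, then $L(A,B)=O(1)$.

**Proof:** We show that $L(A,B)\le O(1)+\sum_iL(A_i,B_i)$, where the sum has $O(1)$ terms, $A_i$ is monotone, $B_i\subseteq B$, and $P\cup P'$ serves $A_i\times B_i$. Applying the same statement to each term in the reversed graph makes both sides monotone, and Lemma 3 then finishes the proof.

*Step 1: rungs.* Call a vertex $x$ *good* if $P\cup P'$ serves $\{x\}\times B$. This depends only on $(a(x),a'(x))$, and is preserved when these numbers decrease. By (A3) we may assume that all members of $A$ are maximal good vertices. At most two of them lie on $P\cup P'$, and we set these aside.

Every remaining $u$ reaches both paths, since otherwise the end of its only leg would be good. Its $P$-leg avoids $P'$, since otherwise the end of its $P'$-leg would reach the end of its $P$-leg and be good. Likewise its $P'$-leg avoids $P$. The two legs therefore form a curve, the *rung* of $u$, that meets $P\cup P'$ only at its ends.

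Let $P_0\subseteq P$ and $P_0'\subseteq P'$ be the shortest subpaths containing the ends of all rungs. They are disjoint. Indeed, a common vertex $x$ would satisfy $a(u)<a(x)<a(w)$ for some $u,w\in A$. Then $w$ does not reach $x$, so $a'(x)<a'(w)$ and $x$ is good. This contradicts the maximality of $u$. If $P_0$ or $P_0'$ is a single vertex, then $A$ is monotone, so assume otherwise.

*Step 2: eight classes.* Slit the sphere along $P_0$ and $P'_0$ to get the annulus $(\mathbb R/2\mathbb Z)\times[0,1]$. Parametrize each boundary circle so that $[0,1]$ runs forward along one side of its path and $[1,2]$ returns along the other side. Lift each rung to $\mathbb R\times[0,1]$, with its $P$-end at $\xi\in[0,2)$ and its $P'$-end at $\eta\in\mathbb R$. Classify the rungs by $\lfloor\xi\rfloor$ and by $\lfloor\eta\rfloor\bmod4$.

Consider two disjoint rungs of one class, with $\xi<\tilde\xi$. Applying (T1) to their lifts and translates gives $\eta<\tilde\eta<\eta+2$. Hence $\lfloor\eta\rfloor=\lfloor\tilde\eta\rfloor$. On each interval between consecutive integers, the position on the path is strictly monotone. Thus each class has a sign $\varepsilon$ such that

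$$\varepsilon\,(a(u)-a(w))(a'(u)-a'(w))>0\quad\text{whenever the rungs of }u,w\text{ are disjoint}.$$

If $a(u)<a(w)$ and $a'(u)<a'(w)$, the rungs are disjoint by (N). So a class with $\varepsilon=-1$ is monotone.

Now fix a class with $\varepsilon=1$. If $a(u)<a(w)$ and $a'(u)>a'(w)$, the rungs must meet. By (N) they meet at a vertex $z$ on the $P'$-leg of $u$ and the $P$-leg of $w$. This vertex satisfies

$$u,w<z,\qquad a(z)=a(w),\qquad a'(z)=a'(u).\tag{1}$$

*Step 3: colouring.* Put $r(x)=\min\{b(v):v\in B,\ b'(v)<a'(x)\}$, with $\min\emptyset=+\infty$. This is a nonincreasing function of $a'(x)$. If $P\cup P'$ does not serve $(x,v)$, then

$$r(x)\le b(v)<a(x),\tag{2}$$

and $x$ is good exactly when $a(x)\le r(x)$. Give each $u$ in the class the range of numbers $J(u)=[a(u),r(u)]$.

If $a(u)<a(w)$ and $r(u)<r(w)$, then (1) applies. Its vertex $z$ is not good, so $r(u)<a(w)$. Hence any two ranges are nested or disjoint. Let $J(u_1),\dots,J(u_k)$ be the distinct minimal ranges, from left to right. The gaps $\Gamma_i=[r(u_i),a(u_{i+1}))$, for $1\le i<k$, are pairwise disjoint.

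The members whose ranges contain a fixed position $y$ cost $O(1)$. One vertex of $P$ serves their pairs with $b(v)\ge y$, and one vertex of $P'$ serves the rest. Set aside those whose ranges contain $a(u_1)$ or $a(u_k)$.

The minimal ranges contained in any other $J(u)$ are $J(u_{i+1}),\dots,J(u_j)$, for some $1\le i<j<k$. Applying (1) to $u_i,u$ and to $u,u_{j+1}$ shows that $u$ reaches

- a vertex $z$ on the $P'$-leg of $u_i$ with $r(u_i)=r(z)<a(z)\le a(u_{i+1})$, and
- a vertex $z'$ on the $P$-leg of $u_{j+1}$ with $r(u_j)\le r(z')<a(z')=a(u_{j+1})$.

Among the vertices obtained in this way from all $u$, let $z_i$ and $z'_j$ be the last ones on their respective legs. Then $u$ reaches both $z_i$ and $z'_j$. By (2), the pairs $(z_i,v)$ and $(z'_i,v)$ are served unless $b(v)\in\Gamma_i$. Along each of the sequences $(z_i)$ and $(z'_j)$, both $a$ and $r$ strictly increase. So each sequence is monotone.

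Since the ranges are nested or disjoint, no two of the pairs $\{i,j\}$ interleave. They are therefore the edges of an outerplanar graph, which has a proper 3-colouring. Split $B$ into three parts by the colour of the gap containing $b(v)$, using any colour if there is no such gap. For each part, move $u$ to $z_i$ if the colour of $i$ differs from that of the part, and to $z'_j$ otherwise. By (A1) and (A3), this leaves six rectangles of the required kind. □

### C. Rectangles separated by four paths

In the rest of the proof of Theorem 1, the network is planar and reduced.

A closed walk gives a 2-colouring of the faces, in which the colour changes exactly across the edges used an odd number of times. Fix an incident face for each vertex, and give the vertex the colour of that face. The walk *separates* two vertices if their colours differ. In that case every path between them meets the walk.

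*Lemma 5:* Let a closed walk consist of four paths, one from each of two vertices $\bar p,\bar p'$ to each of two vertices $\bar q,\bar q'$. If it separates every source in $A\subseteq S$ from every terminal in $B\subseteq T$, then $L(A,B)=O(1)$.

**Proof:** Choose $p\ge\bar p$ and $p'\ge\bar p'$ maximal among the vertices reaching both $\bar q$ and $\bar q'$. Then choose $q\le\bar q$ and $q'\le\bar q'$ minimal among the vertices reached from both $p$ and $p'$. Let $D$ be the closed walk formed by paths

$$P_1:p\to q,\qquad P_2:p\to q',\qquad P_3:p'\to q',\qquad P_4:p'\to q.$$

Fix paths $\bar p\to p$, $\bar p'\to p'$, $q\to\bar q$ and $q'\to\bar q'$. Extending $P_i$ by these gives a path with the same ends as one of the original four. Modulo two, the original walk is thus the sum of $D$ and four closed walks, each made of two paths.

Colourings add modulo two, so each pair in $A\times B$ is separated by one of these five walks. Partition $A$ and $B$ by the five colours. Lemma 4 handles the walks made of two paths, so we may assume that $D$ separates $A$ from $B$.

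Then $p\ne p'$, since otherwise $D$ is a single vertex. By the extremal choices, the four corners are distinct. The only vertices of $D$ reaching both $q$ and $q'$ are $p,p'$, and the only ones reached from both $p$ and $p'$ are $q,q'$. In particular $D$ is a simple cycle, and it serves $A\times B$.

Set aside the sources and terminals that are corners. A source that misses $q$ or $q'$ reaches only two of the $P_i$, so Lemma 4 handles all such sources. The same holds for terminals missed by $p$ or $p'$. Remove these too.

Write $a_i,b_i$ for positions on $P_i$. Say that $s$ *beats* $\tilde s$ on $P_i$ if $a_i(s)<a_i(\tilde s)$, and that $t$ beats $\tilde t$ on $P_i$ if $b_i(t)>b_i(\tilde t)$. We claim:

- **(i)** No source beats another both on one of $P_1,P_2$ and on one of $P_3,P_4$.
- **(ii)** No terminal beats another both on one of $P_1,P_4$ and on one of $P_2,P_3$.

For (i), suppose that $s$ reaches $u\in P_1\cup P_2$ and $u'\in P_3\cup P_4$, while $\tilde s$ reaches neither. Then $u,u'\notin\{q,q'\}$, so $p'\not\le u$ and $p\not\le u'$. Paths from $s$ to $u$ and $u'$ therefore first meet $D$ in different components of $D-\{q,q'\}$.

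The source $\tilde s$ reaches neither $p$ nor $p'$. So a path from $\tilde s$ to $q$ first meets $D$ on $P_1\cup P_4$, and can continue along $D$ to $q$. The same holds for $q'$, with $P_2\cup P_3$. We obtain two curves with alternating ends in the closed disc containing $A$. By (T1), $\tilde s$ reaches $u$ or $u'$, a contradiction. Reversing the edges proves (ii).

Call $(s,t,t')$ a *conflict* if

$$b_1(t')<a_1(s)\le b_1(t),\qquad b_4(t)<a_4(s)\le b_4(t').$$

By (ii), $t$ and $t'$ have the same value of $(b_2,b_3)$, which we call the label of the conflict.

All conflicts have the same label. Otherwise, let the label of $(s,t,t')$ exceed that of $(\tilde s,\tilde t,\tilde t')$ in some coordinate. Then (ii) gives

$$a_1(s)\le b_1(t)\le b_1(\tilde t')<a_1(\tilde s),\qquad a_4(s)\le b_4(t')\le b_4(\tilde t)<a_4(\tilde s),$$

contrary to (i).

Let $B'$ be the set of terminals with this label, or the empty set if there is no conflict. For each $s$, the rectangle $\{s\}\times B'$ is served by $P_2$, by $P_3$, or by $P_1\cup P_4$. Define $B''$ in the same way with $\{1,4\}$ and $\{2,3\}$ exchanged.

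Among the remaining terminals, for a fixed $s$, the sets served by $P_1$ and $P_4$ are nested, and so are those served by $P_2$ and $P_3$. Thus, on each of the three sets of terminals, each source needs only two of the four paths. Classify the sources by these two paths and apply Lemma 4. □

### D. Strips

A *strip* is a nonempty interval $I=[e,f]$, where $e$ is an out-neighbour of a source and $f$ is an in-neighbour of a terminal. The next two lemmas are immediate when $e=f$, so assume $e\ne f$.

By (R1), some source $s_0$ does not reach $f$. The set $R(s_0)$ avoids $Q(f)$ and contains every terminal. Every vertex outside $Q(f)$ reaches a terminal without meeting $Q(f)$. Hence $G-Q(f)$ is connected as an undirected graph. Likewise $G-R(e)$ is connected. Both contain $s_0$, so $G-I$ is connected and lies in one face $\Phi$ of the subgraph induced by $I$.

This subgraph has the single source $e$ and the single sink $f$, both on $\Phi$. By the standard structure of planar $st$-graphs [14], the boundary of $\Phi$ consists of two paths $P_L,P_R$ from $e$ to $f$, which may overlap. We regard $\Phi$ as a disc with these as its left and right sides.

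An *entry* is an edge from $G-I$ to $I$, and an *exit* is an edge from $I$ to $G-I$. Apart from the entry at $e$ and the exit at $f$, each is attached on the left or on the right. Put $I^-=Q(f)\setminus I$ and $I^+=R(e)\setminus I$. A path that ends with an entry lies in $I^-$ until its last vertex, and the reverse statement holds for exits and $I^+$. All exits lead into the connected graph $G-Q(f)$, and all entries come from $G-R(e)$. So (T1) gives:

- **(F)** If two entries are joined by a walk in $I^-$, then all exits lie on the same one of the two boundary arcs between them. The same holds with entries and exits exchanged and $I^+$ in place of $I^-$.

*Lemma 6:* There is a partition $S(f)=S_0\cup S_L\cup S_R$ such that $P_L\cup P_R$ serves $S_0\times T(e)$, sources in $S_L$ reach only left entries, and sources in $S_R$ reach only right entries. In particular, $P_L\cup P_R$ serves every source-terminal pair that $I$ serves.

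**Proof:** Let $S_0$ consist of $S(e)$ and the sources that reach entries on both sides. The path $P_L$ serves $S(e)\times T(e)$. If $s$ reaches a left and a right entry, then by (F) every exit lies on the arc between them that contains $f$. Every terminal in $T(e)$ is reached through an exit, so its pair with $s$ is served by $P_L$ or $P_R$. □

Call a rectangle *void* if $I$ serves none of its pairs.

*Lemma 7:* The rectangle $S(f)\times T(e)$ is a union of $O(1)$ rectangles, each of which is void or has load $O(1)$.

**Proof:** Lemmas 4 and 6 handle $S_0$, and the vertex $f$ serves $S(f)\times T(f)$. By symmetry it remains to treat $S_L\times(T(e)\setminus T(f))$.

Take positions and legs with respect to $P=P_L$. For these pairs, $I$ serves $(s,t)$ exactly when $a(s)\le b(t)$. Source legs lie in $I^-$ until they arrive from the left, whereas terminal legs lie in $R(e)$. Hence:

- **(N′)** A source leg and a terminal leg can meet only on $P$.

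Split the terminals into two sets, according to whether their legs leave $P$ to the left or to the right. Let $B$ be either set. Choose $s^*\in S_L$ with the largest position $\alpha=a(s^*)$, and $t^*\in B$ with the smallest position $\beta=b(t^*)$. If $\alpha\le\beta$, one vertex serves $S_L\times B$. Otherwise, let $\beta'$ be the smallest source position greater than $\beta$, and $\alpha'$ the largest position of a terminal of $B$ less than $\alpha$.

Divide $P$ into zones: the four positions $\beta,\beta',\alpha',\alpha$, and the runs that remain when they are removed. Classify sources and terminals by zone. A source zone and a terminal zone give a void rectangle, or one served by a single vertex, unless both are the same run. Such a run must lie strictly between $\beta'$ and $\alpha'$, with $\beta'<\alpha'$. So we need only consider

$$\beta<\beta'<a(s),\,b(t)<\alpha'<\alpha.\tag{3}$$

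*Legs leaving to the right.* Form a closed walk from the part of $P$ between $\beta$ and $\alpha$, the legs of $s^*$ and $t^*$, and a path from $s^*$ to $t^*$. The last path avoids $P$. By (N) and (N′), the legs of $s$ and $t$ meet the walk only at their ends on $P$. They lie on opposite sides of $P$, so the walk separates $s$ from $t$. Lemma 5 applies.

*Legs leaving to the left.* These legs lie in $I^+$ after their first vertex. There is a left exit at $\alpha'$, between the entries used by the legs of $s$ and $s^*$, while the exit at $f$ lies on the other arc. By (F), no vertex of $I^-$ is reached from both $s$ and $s^*$. In the same way, the entries at $\beta'$ and at $e$ show that no vertex of $I^+$ reaches both $t$ and $t^*$.

Fix paths $\pi_s:s\to t^*$ and $\pi_t:s^*\to t$. Both avoid $I$. Suppose that $P$ does not serve $(s,t)$, so that $\beta<b(t)<a(s)<\alpha$. Then the two curves

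$$\mathrm{leg}(s)\cup\pi_s\cup\mathrm{leg}(t^*),\qquad \mathrm{leg}(t)\cup\pi_t\cup\mathrm{leg}(s^*)$$

have alternating ends on the boundary of $\Phi$, so they meet. By (N) and (N′), neither $\mathrm{leg}(s)$ nor $\mathrm{leg}(t)$ meets the other curve, and the legs of $s^*$ and $t^*$ are disjoint. By the preceding paragraph, $\pi_s$ avoids $\mathrm{leg}(s^*)$ and $\pi_t$ avoids $\mathrm{leg}(t^*)$. Hence $\pi_s$ meets $\pi_t$.

Their common vertex lies in $[s,t]$. It also lies in $I'=[e',f']$, where $e'$ is the second vertex of $\pi_t$ and $f'$ is the penultimate vertex of $\pi_s$. By (R2), classifying the sources in (3) by $f'$ and the terminals by $e'$ gives at most four rectangles. Each is contained in $S(f')\times T(e')$ and is served by $P\cup I'$.

If $I'$ has at most one vertex, Lemma 4 applies directly. Otherwise apply Lemma 6 to $I'$, with sides $P_L',P_R'$. Its three classes of sources are served by $P_L'\cup P_R'$, by $P\cup P_L'$, and by $P\cup P_R'$, respectively. Lemma 4 completes the proof. □

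### E. Proof of the main theorem

The final step combines linear programming duality with an $\varepsilon$-net, following the method of Alon and Kleitman [15].

**Proof of Theorem 1:** By Lemma 2, assume that the network is reduced. Call a pair of vertices $(p,q)$ *light* if $S(q)\times T(p)$ has load at most $K$. We claim that there are absolute constants $K$ and $\delta>0$ such that, for every probability distribution $\mu$ on $S\times T$, some light pair satisfies

$$\mu\big(S(q)\times T(p)\big)\ge\delta.\tag{4}$$

If a source or terminal has marginal probability at least $1/12$, take it as both $p$ and $q$. Otherwise draw three independent samples $(s_i,t_i)$ from $\mu$. With probability at least $1/2$, the six vertices are distinct. In that case, draw $K_{3,3}$ along nine source-terminal paths. By (T2), some vertex $w$ is reached from two of the sources and reaches two of the terminals.

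These two pairs of indices share an index $i$. Thus $w\in[s_i,t_i]$, and also $w\in[s_j,t_l]$ for some $j,l\ne i$. Since $w$ is neither a source nor a terminal, it lies in one of the at most $16$ strips determined by the sources and terminals of the other two samples.

By symmetry, this happens for $i=1$ with probability at least $1/6$. Fixing the other two samples, we find a strip $I=[e,f]$ that serves a set of pairs of measure at least $1/96$. By Lemma 6, some path $P$ from $e$ to $f$ serves a set of measure at least $1/192$.

For each nonempty void rectangle $A\times B$ of Lemma 7, the positions on $P$ satisfy $\max_Bb<\min_Aa$. Cut $P$ at an edge between these two positions. This leaves $O(1)$ subpaths. If one of them runs from $p$ to $q$, then $S(q)\times T(p)$ meets none of the void rectangles. So it has load $O(1)$ by Lemma 7 and (A1). It also contains every pair served by that subpath. One of the subpaths therefore gives (4).

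By (4) and the minimax theorem, there is a distribution $\nu$ on light pairs such that

$$\nu\big(Q(t)\times R(s)\big)\ge\delta\qquad\text{for all }(s,t)\in S\times T.$$

The sets $R(s)$ have VC dimension at most four. This is known [16], and we include the short proof. If five vertices $v_1,\dots,v_5$ were shattered, some source $s_{ij}$ would reach exactly $v_i$ and $v_j$ among them, for each $i\neq j$. Draw the edge $v_iv_j$ along two paths from $s_{ij}$. By (T2), some $s_{ij}$ then reaches a third of the five vertices, a contradiction. The same bound holds for the sets $Q(t)$.

By the Sauer–Shelah lemma, the sets $Q(t)\times R(s)$ have $O(M^8)$ traces on any $M$ pairs of vertices. Their VC dimension is therefore $O(1)$. The $\varepsilon$-net theorem [17] states that all members of measure at least $\delta$ in a family can be met by a number of points of the support that is bounded in terms of $\delta$ and the VC dimension. We obtain $O(1)$ light pairs $(p,q)$ whose rectangles $S(q)\times T(p)$ cover $S\times T$. Now apply (A1). □

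*Corollary 8:* A connected sum-network that becomes planar after deleting $j$ vertices has an additive code of load at most $4^jC$. This applies to every connected sum-network that can be drawn with at most $j$ crossings.

**Proof:** Classify the sources by which of the $j$ vertices they reach, and the terminals by which of them they are reached from. If a source class and a terminal class share one of these vertices, an in-tree and an out-tree at that vertex give load one. Otherwise all their paths avoid the $j$ vertices, and Theorem 1 applies. □

### F. Sources on one face

*Theorem 9:* A connected planar sum-network whose $m$ sources lie on one face has a scalar linear code over every field with at least $m$ elements.

**Proof:** By Lemma 2, assume that the network is reduced. Draw the sources on a circle, with the rest of the network inside. An *arc* is a nonempty proper set of cyclically consecutive sources.

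*(a) For every non-terminal vertex $v$, the set $S(v)$ is an arc.* It is nonempty, and it is proper by (R1). If $s,s'\in S(v)$ alternated with $r,r'\notin S(v)$, then paths from $s,s'$ to $v$ would meet paths from $r,r'$ to a terminal, by (T1). Then $r$ or $r'$ would reach $v$.

*(b) For an arc $J$, the non-terminal vertices with $J\subseteq S(v)$, if there are any, have a least element $v_J$.* This is clear if $|J|=1$. Otherwise let $s,s'$ be the ends of $J$, and let $u,w$ be incomparable vertices of this kind. It suffices to find another one below both.

Choose sources $r\notin S(u)$ and $r'\notin S(w)$. Outside the circle, join a point $y$ to $r,r'$, and a point $o$ to $s,s',y$, without crossings. Draw $K_{3,3}$ on $\{s,s',y\}$ and $\{u,w,o\}$, using paths for the edges from $s,s'$ to $u,w$. Draw $yu$ through $r'$, forward to a terminal above $u$, and back to $u$. This curve avoids $Q(w)$. Draw $yw$ in the same way through $r$, avoiding $Q(u)$.

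By (T2), either $su$ meets $s'w$, or $s'u$ meets $sw$. The common vertex lies below $u$ and $w$, and is reached from $s$ and $s'$ but not from $r$. By (a), it is reached from all of $J$.

*(c) Every in-neighbour of a terminal misses exactly one source, and $S(v_J)=J$ for every arc $J$.* This is clear with two sources, so assume that there are at least three. For consecutive sources $s,s'$, (b) and (R1) give a terminal $t_{ss'}$ that lies above no non-terminal vertex reached from both $s$ and $s'$.

Suppose that an in-neighbour $u$ of a terminal $t$ misses more than one source. By (a), it misses two consecutive sources $s,s'$. The other in-neighbour $u'$ is reached from both, so $u'\not\le t_{ss'}$. Some source $r$ misses $u'$, and hence reaches $u$.

Draw $K_{3,3}$ on $\{s,s',r\}$ and $\{u',t_{ss'},o\}$, with $o$ and its edges outside the circle. Draw $ru'$ as $r\to u\to t\leftarrow u'$, and the other five edges as paths. No two edges without a common end can meet:

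- A path from one of $s,s'$ to $u'$ avoids a path from the other to $t_{ss'}$, by the choice of $t_{ss'}$.
- It also avoids the path from $r$ to $t_{ss'}$, because $r\not\le u'$.
- The curve $ru'$ avoids the paths from $s,s'$ to $t_{ss'}$, because $s,s'\not\le u$ and $u'\not\le t_{ss'}$.

This contradicts (T2) and proves the first assertion. It follows that the in-neighbours of $t_{ss'}$ have source sets $S\setminus\{s\}$ and $S\setminus\{s'\}$. So $v_J$ exists for every arc $J$, and misses each source outside $J$.

*(d) The code.* Choose distinct $\lambda_s\in\mathbb F$ for $s\in S$. For $J\subseteq S$, put

$$Y_J=\sum_{s\in J}X_s\prod_{r\in S\setminus J}(\lambda_s-\lambda_r).$$

Then $Y_S=\sum_sX_s$. Comparing coefficients gives Newton's recurrence for divided differences: for distinct $s,s'\in J$,

$$Y_{J\setminus\{s\}}-Y_{J\setminus\{s'\}}=(\lambda_{s'}-\lambda_s)Y_J.\tag{5}$$

Let each vertex $v$, in topological order, compute $Y_{S(v)}$ and forward it. A source can do this directly. Let $v$ be any other non-terminal vertex, and put $J=S(v)$. If $v\ne v_J$, its predecessor on a path from $v_J$ has the same source set, so $v$ copies that symbol.

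If $v=v_J$, let $s$ be an end of $J$. The predecessor of $v$ on a path from $v_{J\setminus\{s\}}$ has source set exactly $J\setminus\{s\}$, since $v_J$ is least. Doing this for both ends, $v$ obtains $Y_J$ from (5).

Finally, the two in-neighbours of a terminal miss one source each, and these sources differ. So (5) gives it $Y_S$. □

*Corollary 10:* Suppose that all sources, or all terminals, of a connected planar sum-network $\mathcal N$ lie on one face. Then $\mathcal N$ has a vector linear code of rate one over every finite field. In particular, $\mathcal P(\mathcal N)$ contains every prime.

**Proof:** Apply Theorem 9 over a large extension field, viewed as a vector space over the given field. For terminals on one face, use the fact that a sum-network and its reverse have linear codes with the same parameters [5, Lemma 6]. □

### G. Two limits

We now define a class of networks built on two paths. For $d\ge1$, take an upper path and a lower path

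$$u_1\to u_1'\to\cdots\to u_d\to u_d'\to t_{d+1},\qquad v_d\to v_d'\to\cdots\to v_1\to v_1'\to t_0.$$

The terminals are $t_0,\dots,t_{d+1}$. For $1\le x\le d$, terminal $t_x$ has edges from $u_x'$ and $v_x'$. A source of *type* $(l,r)$, where $l\le r+1$, has edges to $u_l$ and $v_r$. Here $u_{d+1}=t_{d+1}$ and $v_0=t_0$. Every such network is connected.

In any code, let $U_x$ and $V_x$ be the messages on $u_x\to u_x'$ and $v_x\to v_x'$. The message $U_x$ depends only on the sources with $l\le x$. It determines their sum, as one sees by setting the other sources to zero and decoding at $t_{d+1}$. Likewise $V_x$ depends only on the sources with $r\ge x$, and determines their sum. Together they determine the total, which $t_x$ decodes. Hence

$$(U_x,V_x)\text{ determines the sum over the types with }l\le x\le r,\text{ and the sum over those with }l>x.\tag{6}$$

Let $\mathcal L_d$ have a source $Z_j$ of type $(1,j)$ for $0\le j\le d$, and a source $X_j$ of type $(j+1,j)$ for $1\le j\le d$. Then $\mathcal L_1$ is the network $\mathcal S_3$ of [3].

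*Theorem 11:* The network $\mathcal L_d$ is planar, and its capacity over every finite field is $(d+1)/(2d+1)$.

**Proof:** The terminals $t_1,\dots,t_d$ and the sources $Z_0,X_1,\dots,X_d$ form the rungs of a ladder between the two paths. The other sources join $u_1$ to $v_1,\dots,v_d$, and can be drawn as a fan in the outer face.

Consider a $(k,N)$ code. The sources $X_1,\dots,X_{j-1}$ affect neither $U_1$ nor $V_j$. When they are zero, $U_j$ is a function of $U_1$. So by (6), the pair $(U_1,V_j)$ determines $Z_j+\dots+Z_d$ and $X_j+\dots+X_d$. Also $U_1$ determines $Z_0+\dots+Z_d$. Thus $U_1,V_1,\dots,V_d$ determine all the sources, and $(2d+1)k\le(d+1)N$.

For achievability we use two additive codes.

- In the first, the upper path carries one running sum. The lower path carries separate running sums of the $X_j$ and of the $Z_j$. Terminal $t_x$ adds the upper sum and the lower sum of the $X_j$.
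- In the second, the lower path carries one running sum. The upper path carries $Z_1,\dots,Z_d$ separately, together with a running sum of the other sources. Vertex $u_x'$ sends $t_x$ the sum over the types with $r<x$, which $t_x$ adds to the lower sum.

In both codes, $t_0$ and $t_{d+1}$ add everything they receive, and edges off the two paths carry one symbol. Using the first code $d$ times and the second once delivers $d+1$ sums with at most $2d+1$ symbols per edge. □

Next let $d=2^h-1$, and identify $1,\dots,d$ with the nodes of a complete binary tree in left-to-right order. Let $\mathcal T_h$ have one source $Z_x$ for each node $x$. Its type is $(l_x,r_x)$, where $\{l_x,\dots,r_x\}$ is the subtree rooted at $x$.

*Theorem 12:* The connected sum-network $\mathcal T_h$ has treewidth at most five, and its capacity over every finite field is at most $4/h$.

**Proof:** Suppress the sources and $t_1,\dots,t_d$, which all have degree two. Identify $u_x$ with $v_{x-1}$, and $u_x'$ with $v_x'$. The result is a path with chords that do not interleave, so it has treewidth at most two. Undoing the identifications gives bags of size at most six. Restoring the vertices of degree two keeps the treewidth at most five.

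Consider a $(k,N)$ code with independent uniform sources, and measure entropy in field symbols. Let $O_x$ be the collection of sources $Z_y$ with $y$ outside the subtree of $x$. The sources with $l\le x\le r$ are those of $x$ and its ancestors. So by (6), $(U_x,V_x,O_x)$ determines $Z_x$.

Given $O_x$ and $Z_x$, the message $U_x$ depends only on the left subtree of $x$, and $V_x$ only on the right subtree. They are therefore conditionally independent, and

$$k=I(U_x,V_x;Z_x\mid O_x)\le I(U_x;Z_x\mid O_x)+I(V_x;Z_x\mid O_x).\tag{7}$$

Descend from the root, going left when the first term on the right of (7) is at least $k/2$, and right otherwise. Let $x_1,\dots,x_h=y$ be the nodes visited.

Suppose that the first term is at least $k/2$ at $x=x_i$. Then $l_x\le y\le x$. The message $U_x$ is a function of $U_y$ and the sources with $y<l\le x$. Given $O_x$, these sources are independent of $(U_y,Z_x)$. Hence $I(U_y;Z_x\mid O_x)\ge k/2$. In the other case the same argument applies to $V_y$.

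Since $O_{x_{i+1}}$ contains $O_{x_i}$ and $Z_{x_i}$, the chain rule gives

$$2N\ge H(U_y,V_y)\ge\sum_{i=1}^hI(U_y,V_y;Z_{x_i}\mid O_{x_i})\ge\frac{hk}{2}.$$

Thus $k/N\le4/h$. □

## IV. DISCUSSION

In a planar directed acyclic network, connectivity between all sources and terminals guarantees a fixed positive rate for the sum. The codes of Theorem 1 use no subtraction or scaling, so they also apply to real-valued measurements and to any commutative semigroup. The networks $\mathcal T_h$ show that small separators alone do not explain this guarantee.

We have not determined the best guaranteed planar rate. It lies between $1/C$ and $1/2$, and our covering argument makes $C$ very large. We also do not know whether Theorem 1 holds on every fixed surface, or whether planar capacity is always within a constant factor of the smallest source-terminal min-cut.

Finally, the networks $\mathcal S_m$ of [3] that distinguish between characteristics are all nonplanar. Corollary 10 shows that no planar network with all sources, or all terminals, on one face can do this. Whether any planar sum-network can do it is left open.
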